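# A Short Convergence Proof for the Manifold Proximal Linear Method with Application to Sparse Spectral Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold proximal linear (ManPL) method minimizes a nonsmooth composite function over an embedded manifold, and was designed for sparse spectral clustering. Its main convergence theorem states that limit points are stationary and that an $\epsilon$-stationary point is reached in $O(\epsilon^{-2})$ iterations. Existing proofs estimate the errors of the retraction and of the linearization separately and then combine them. In this paper, we give a shorter proof by composing the retraction with the smooth inner map before linearizing, so that only one error has to be estimated. The compactness of one set makes that estimate uniform and also proves the stationarity of limit points. The convergence theorem for the alternating multiple-kernel method follows as a corollary.

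## 1 Introduction

Spectral clustering groups data points by means of an embedding matrix $U$ with orthonormal columns. Sparse spectral clustering [LYL16] adds an $\ell_1$ penalty on $UU^\top$, and its multiple-kernel version [PZ18] also learns the similarity matrix. Without relaxation or smoothing, the problem in $U$ has the form

$$\min_X\ F(X)=g(X)+h(c(X))\quad\text{s.t. } X\in\mathcal M, \tag{1.1}$$

where $g$ and $c$ are smooth, $h$ is convex, and $\mathcal M$ is a manifold. The ManPL method was proposed for (1.1) in [MPL19]; see [Wan+22] for the later published version. Its main theorem [MPL19, Theorem 4.1] gives stationarity of limit points and an $O(\epsilon^{-2})$ iteration bound.

However, the available proofs take a detour. The subproblem describes the point $X+\alpha D$, which lies off the manifold, while the algorithm moves to $\mathbf{Retr}_X(\alpha D)$. Most of the estimates serve to compare these two points, once for $g$ and once for $h\circ c$.

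**Our Contribution.** We prove the theorem without this comparison. The ManPL subproblem is the Euclidean proximal linear subproblem for the inner map $(g,c)\circ\mathbf{Retr}_X$, so one Taylor expansion of that map suffices. We also collect the solutions of the subproblem's optimality conditions into one compact set. This set supplies the uniform Taylor constant, and its elements with zero direction are exactly the stationary points with their multipliers.

The proof uses only the textbook facts in Appendix A. It needs neither convexity of $g$ nor the restriction $t\le 1/L$ of [MPL19]. The theorem for the alternating method [MPL19, Theorem 4.2] is obtained by applying the main theorem on a product manifold.

**Organization.** Section 2 reviews earlier analyses and identifies the steps that we remove. Section 3 describes the algorithm and states the results, and Section 4 concludes. The complete proof of the main theorem is in Appendix B.1.

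## 2 Existing Analyses

The closest earlier arguments fall into two groups.

**1. Estimates in the ambient space.** The analysis of the manifold proximal gradient method [Che+20] starts from two inequalities of [BAC19, Appendix B], which themselves require a Taylor and compactness argument:

$$\|\mathbf{Retr}_X(\xi)-X\|\le M_1\|\xi\|,\qquad \|\mathbf{Retr}_X(\xi)-X-\xi\|\le M_2\|\xi\|^2. \tag{2.1}$$

They are also the starting point in [MPL19] and in the recent analyses [He+25; Zhe+25]. The last two papers allow inexact subproblem solutions, which we do not treat. The table therefore lists only steps that are present in the exact case.

| Step | [MPL19] | [Zhe+25] | This paper |
|---|---|---|---|
| Retraction inequalities (2.1) | Lemma A.1 | (10) | not used |
| Linearization errors | Lemma B.1, (B.8) | Lemma 1 | one integral, (B.2) |
| Combining the two kinds of error | (B.7), (B.8) | (25)–(28) | not needed |
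| Decrease of the model | Lemma B.2 | Lemma 2, (24) | one inequality, (B.1) |
| Passage to a limit point | only $D_k=0$ is treated, Lemma B.4 | auxiliary proximal points, (31)–(39) | the compactness already used for (B.2) |

**2. Estimates for pullbacks.** For a smooth objective $f$, Boumal, Absil and Cartis [BAC19] work with the pullback $f\circ\mathbf{Retr}_X$. Yang and Lai [YL26, Section 4] obtain uniformly Lipschitz pullback gradients from the chain rule and compactness. These arguments do not apply to $F$ itself, which is not differentiable. Huang and Wei [HW22] keep the pullback of the nonsmooth term in the subproblem. This gives a different algorithm, whose subproblem need not be convex.

We borrow the pullback from the second group and apply it to the inner map alone. The other tools also have precedents:

- Backtracking for convex composite functions is studied in [Bur85], and absorbing $g$ into the outer function is standard in that subject; see also [DP19].
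- The multiplier form of the subproblem is used in the Euclidean analysis of Lewis and Wright [LW16].
- Allowing an extra decrease after each step follows the accelerated line search of [AMS08, Chapter 4].
- The final backtracking and summation argument is the usual one.

What we claim is the shorter proof that results from combining them.

## 3 Proximal Linear Method on a Manifold

### 3.1 Setting and Algorithm

Let $\mathcal M\subset\mathbb R^d$ be a smooth embedded submanifold, and let $P_X$ be the orthogonal projector onto the tangent space $T_X\mathcal M$. A retraction is a smooth map $\mathbf{Retr}:T\mathcal M\to\mathcal M$ such that $\mathbf{Retr}_X(0)=X$ and the differential of $\mathbf{Retr}_X$ at $0$ is the identity. Vectors carry the Euclidean norm, which is the Frobenius norm for matrix variables. Jacobians carry the operator norm.

At $X\in\mathcal M$, ManPL computes the unique solution of

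$$\min_{D\in T_X\mathcal M}\ \langle\nabla g(X),D\rangle+h\big(c(X)+\nabla c(X)D\big)+\frac1{2t}\|D\|^2. \tag{3.1}$$

> **Algorithm 1: ManPL [MPL19]**
>
> Input: $X_0\in\mathcal M$ and parameters $t,\delta,\gamma$. For $k=0,1,\dots$:
>
> 1. Let $D_k$ solve (3.1) at $X=X_k$.
> 2. Let $\alpha_k$ be the first $\alpha$ among $1,\gamma,\gamma^2,\dots$ such that
> $$F(\mathbf{Retr}_{X_k}(\alpha D_k))\le F(X_k)-\delta\alpha\|D_k\|^2. \tag{3.2}$$
> 3. Set $X_{k+1}=\mathbf{Retr}_{X_k}(\alpha_kD_k)$.

The following assumption is in force throughout.

**Assumption 3.1.**

- *The maps $g:\mathbb R^d\to\mathbb R$ and $c:\mathbb R^d\to\mathbb R^m$ have locally Lipschitz derivatives, and $h:\mathbb R^m\to\mathbb R$ is convex and Lipschitz.*
- *The parameters satisfy $\gamma\in(0,1)$, $t>0$ and $0<\delta<1/t$.*

**Definition 3.1.** *A point $X\in\mathcal M$ is stationary for (1.1) if*

$$0\in P_X\big(\nabla g(X)+\nabla c(X)^\top\partial h(c(X))\big).$$

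*It is $\epsilon$-stationary if the solution $D$ of (3.1) satisfies $\|D\|\le\epsilon$.*

### 3.2 Convergence Analysis of ManPL

Put

$$C(X)=(g(X),c(X)),\qquad H(s,y)=s+h(y),\qquad A_X=\nabla C(X)P_X.$$

Then $F=H\circ C$. The function $H$ is convex and Lipschitz, say with constant $\ell>0$, and $\partial H(s,y)=\{1\}\times\partial h(y)$. Given a nonempty compact set $\Omega\subset\mathcal M$, let $\mathcal S$ be the set of triples $(X,D,Y)$ such that

$$X\in\Omega,\qquad D=-tA_X^\top Y,\qquad Y\in\partial H\big(C(X)+A_XD\big). \tag{3.3}$$

The middle equation implies $D\in T_X\mathcal M$. Setting $D=0$ in (3.3) gives the condition in Definition 3.1. Thus $X\in\Omega$ is stationary if and only if $(X,0,Y)\in\mathcal S$ for some $Y$.

**Lemma 3.1.** *(Compactness) The set $\mathcal S$ is compact. If $X\in\Omega$ and $D$ solves (3.1), then $(X,D,Y)\in\mathcal S$ for some $Y$.*

The next lemma contains the only error estimate in the analysis.

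**Lemma 3.2.** *(Descent) There is a constant $K>0$ such that, for all $(X,D,Y)\in\mathcal S$ and $\alpha\in[0,1]$,*

$$F(\mathbf{Retr}_X(\alpha D))\le F(X)-\alpha\Big(\frac1t-K\alpha\Big)\|D\|^2.$$

The two lemmas give the main theorem.

**Theorem 3.1.** *Suppose that $\Omega=\{X\in\mathcal M: F(X)\le F(X_0)\}$ is compact. Let*

$$F^*=\min_\Omega F,\qquad \beta=\delta\min\Big\{1,\ \frac{\gamma(1/t-\delta)}{K}\Big\}>0.$$

*Then Algorithm 1 has the following properties.*

*(a) Every line search terminates with $\delta\alpha_k\ge\beta$, and $\sum_{k\ge0}\delta\alpha_k\|D_k\|^2\le F(X_0)-F^*$.*

*(b) The sequence $\{X_k\}$ has a limit point, and every limit point is stationary.*

*(c) For every $\epsilon>0$ there is a first index $N$ with $\|D_N\|\le\epsilon$. Either $N=0$, or*

$$N\le\frac{F(X_0)-F^*}{\bar\beta\epsilon^2}\le\frac{F(X_0)-F^*}{\beta\epsilon^2},\qquad\text{where }\ \bar\beta=\frac1N\sum_{k<N}\delta\alpha_k.$$

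*The same conclusions hold for any compact set $\Omega\subset\mathcal M$ and any sequence in $\Omega$ for which Step 3 is relaxed to*

$$F(X_{k+1})\le F(\mathbf{Retr}_{X_k}(\alpha_kD_k)). \tag{3.4}$$

**Remark 3.1.** For the sublevel set, $F^*$ is the optimal value of (1.1), so (b) and (c) are the assertions of [MPL19, Theorem 4.1]. The numerator printed there has $F(X_k)$, while its proof has the intended $F(X_0)$. We have made two conditions explicit, and the statement is false if either is dropped.

- *Compactness.* It follows from the coercivity assumed in [MPL19] when $\mathcal M$ is closed, and the proof there uses it. On $\mathcal M=(0,\infty)$ with $g(x)=(x+1)^2/2$ and $h=0$, every direction has $|D|=t(x+1)>t$. No point is then $\epsilon$-stationary for $\epsilon\le t$.
- *The condition $\delta t<1$.* It holds for the choices $\delta<1$ and $t\le1/L$ of [MPL19] whenever the Lipschitz bound $L$ is at least $1$. It also holds for the choice $\delta=1/(2t)$ of [Wan+22]. On $\mathcal M=\mathbb R$ with $\mathbf{Retr}_x(v)=x+v$, $g(x)=x^2/(2t)$ and $h=0$, we have $D=-x$. For $x\ne0$, the test (3.2) reads $\delta t\le1-\alpha/2$, so the line search never ends if $\delta t\ge1$.

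### 3.3 Application to Multiple-Kernel Sparse Spectral Clustering

Let $\mathrm{St}=\{U\in\mathbb R^{n\times r}:U^\top U=I_r\}$, and let $\Delta\subset\mathbb R^p$ be the probability simplex. Given similarity matrices $G_1,\dots,G_p$, the exact multiple-kernel model (EMKSSC) of [MPL19] minimizes

$$\mathcal F(U,w)=f(U,w)+\lambda\|UU^\top\|_1$$

over $\mathrm{St}\times\Delta$, where $\lambda,\mu\ge0$, $\rho>0$ and

$$f(U,w)=\mu\|U\|^2-\sum_{j=1}^p w_j\langle G_j,UU^\top\rangle+\rho\sum_{j=1}^p w_j\log w_j.$$

The alternating method obtains $U_{k+1}$ from $U_k$ by one iteration of Algorithm 1 for $\mathcal F(\cdot,w_k)$, with direction $D_k$ and stepsize $\alpha_k$. It then lets $w_{k+1}$ minimize $\mathcal F(U_{k+1},\cdot)$ over $\Delta$. A pair $(U,w)$ is stationary if $U$ is stationary for $\mathcal F(\cdot,w)$ and $w$ minimizes the convex function $\mathcal F(U,\cdot)$ over $\Delta$.

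When $w$ is optimal for $U$, a ManPL step in both variables does not move $w$. The alternating method is therefore an instance of (3.4), which gives the following result.

**Corollary 3.1.** *For any $(U_0,w_0)\in\mathrm{St}\times\Delta$, the alternating method is well defined and every limit point of $\{(U_k,w_k)\}$ is stationary. There is $\beta'>0$ with $\delta\alpha_k\ge\beta'$ for all $k$. For every $\epsilon>0$, the first index $N$ with $\|D_N\|\le\epsilon$ is either zero or satisfies*

$$N\le\frac{\mathcal F(U_0,w_0)-\mathcal F^*}{\bar\beta\epsilon^2}\le\frac{\mathcal F(U_0,w_0)-\mathcal F^*}{\beta'\epsilon^2},$$

*where $\mathcal F^*$ is the optimal value and $\bar\beta=\frac1N\sum_{k<N}\delta\alpha_k$.*

## 4 Conclusion

Once the retraction is treated as part of the smooth inner map, the convergence of ManPL follows from one compact set and one descent inequality. The same theorem covers the alternating method. Our constant $K$ comes from compactness, as do $M_1$ and $M_2$ in (2.1), and we do not claim a better numerical value or a better order of complexity.

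## A Preliminaries

**Fact A.1.** Let $H$ be a finite convex function on a Euclidean space, $A$ a linear map into that space, $b$ a vector, $T$ a subspace of the domain of $A$, and $t>0$. Then $H(b+AD)+\|D\|^2/(2t)$ has a unique minimizer $D$ over $T$, and

$$A^\top Y+D/t\perp T\quad\text{for some } Y\in\partial H(b+AD)$$

[Roc70, Theorems 23.8, 23.9 and 27.4]. The subgradient inequality also shows directly that $\partial H$ has a closed graph, and that all subgradients have norm at most $\ell$ if $H$ is $\ell$-Lipschitz.

**Fact A.2.** The projector $P_X$ is smooth in $X$. Indeed, it equals $B(B^\top B)^{-1}B^\top$, where $B$ is the Jacobian of a local parametrization of $\mathcal M$. Smooth maps on an embedded submanifold extend locally to smooth ambient maps, so they are locally Lipschitz. Products and compositions of locally Lipschitz maps are locally Lipschitz, and a locally Lipschitz map is Lipschitz on every compact subset of its domain.

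## B Proofs

### B.1 Convergence of ManPL

*Proof of Lemma 3.1.* On $\mathcal S$ we have $\|Y\|\le\ell$ and $\|D\|\le t\ell\max_{X\in\Omega}\|A_X\|$, so $\mathcal S$ is bounded. It is closed because $\Omega$ is closed, $C(X)$ and $A_X$ are continuous in $X$, and $\partial H$ has a closed graph.

For tangent $D$, the objective of (3.1) equals $H(C(X)+A_XD)+\|D\|^2/(2t)-g(X)$. By Fact A.1, at its minimizer there is $Y\in\partial H(C(X)+A_XD)$ such that $A_X^\top Y+D/t$ is orthogonal to $T_X\mathcal M$. This vector is also tangent, so it is zero. This is (3.3). □

*Proof of Lemma 3.2.* Let $(X,D,Y)\in\mathcal S$ and $Z=C(X)+A_XD$. The subgradient inequality at $Z$ and (3.3) give

$$H(Z)\le H(C(X))+\langle Y,A_XD\rangle=F(X)-\frac1t\|D\|^2. \tag{B.1}$$

The map $R(X,V)=\mathbf{Retr}_X(P_XV)$ is smooth on $\mathcal M\times\mathbb R^d$. The Jacobian of $V\mapsto C(R(X,V))$ is

$$J(X,V)=\nabla C(R(X,V))\,\nabla_VR(X,V),\qquad\text{with } J(X,0)=A_X.$$

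By Fact A.2, $J$ is Lipschitz, with some constant $\kappa>0$, on the compact set $\{(X,sD):(X,D,Y)\in\mathcal S,\ 0\le s\le1\}$. Hence

$$\big\|C(\mathbf{Retr}_X(\alpha D))-C(X)-\alpha A_XD\big\|=\Big\|\int_0^\alpha\big(J(X,sD)-J(X,0)\big)D\,ds\Big\|\le\frac\kappa2\alpha^2\|D\|^2. \tag{B.2}$$

Set $K=\ell\kappa/2$ and note that $C(X)+\alpha A_XD=(1-\alpha)C(X)+\alpha Z$. Since $H$ is $\ell$-Lipschitz and convex,

$$F(\mathbf{Retr}_X(\alpha D))\le(1-\alpha)F(X)+\alpha H(Z)+K\alpha^2\|D\|^2.$$

Substituting (B.1) proves the lemma. □

*Proof of Theorem 3.1.* (a) Suppose $X_k\in\Omega$. By Lemma 3.1, choose $Y_k$ with $(X_k,D_k,Y_k)\in\mathcal S$. By Lemma 3.2, every trial value $\alpha\le(1/t-\delta)/K$ passes (3.2). The line search therefore stops, and either $\alpha_k=1$ or $\alpha_k/\gamma>(1/t-\delta)/K$. Thus $\delta\alpha_k\ge\beta$. Under either Step 3 or (3.4),

$$\delta\alpha_k\|D_k\|^2\le F(X_k)-F(X_{k+1}).$$

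So $X_{k+1}$ remains in the sublevel set; in the relaxed version, $X_{k+1}\in\Omega$ by hypothesis. Summing over $k$ proves (a).

(b) Limit points exist because $\Omega$ is compact, and $D_k\to0$ by (a). If a subsequence of $\{X_k\}$ tends to $X_*$, then by compactness a further subsequence of $\{(X_k,D_k,Y_k)\}$ tends to some $(X_*,0,Y_*)\in\mathcal S$. Hence $X_*$ is stationary.

(c) The index $N$ exists because $D_k\to0$. If $N\ge1$, then $\|D_k\|>\epsilon$ for all $k<N$, so (a) gives $N\bar\beta\epsilon^2\le F(X_0)-F^*$ and $\bar\beta\ge\beta$. □

### B.2 Convergence of the Alternating Method

*Proof of Corollary 3.1.* Every line search terminates, by Theorem 3.1(a) applied to $\mathcal F(\cdot,w_k)$ on the compact manifold $\mathrm{St}$. Define

$$\sigma_j(\theta)=\frac{e^{\theta_j}}{\sum_i e^{\theta_i}},\qquad a_j(U)=\frac{\langle G_j,UU^\top\rangle}{\rho}.$$

Up to terms independent of $w$, the function $\mathcal F(U,w)$ is $\rho$ times the relative entropy $\sum_jw_j\log\big(w_j/\sigma_j(a(U))\big)$. Its unique minimizer over $\Delta$ is $\sigma(a(U))$. Thus $w_k=\sigma(a(U_k))$ for $k\ge1$.

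Consider (1.1) on $\mathcal M=\mathrm{St}\times\mathbb R^p$ with

$$g(U,\theta)=f(U,\sigma(\theta)),\qquad c(U,\theta)=UU^\top,\qquad h=\lambda\|\cdot\|_1,$$

and the retraction $\mathbf{Retr}_{(U,\theta)}(D,\eta)=(\mathbf{Retr}_U(D),\theta+\eta)$. The maps $g$ and $c$ are infinitely differentiable. The set $\Omega=\{(U,a(U)):U\in\mathrm{St}\}$ is compact, and $\min_\Omega F=\mathcal F^*$.

For $k\ge1$, put $X_k=(U_k,a(U_k))\in\Omega$. Since $a(U_k)$ minimizes $g(U_k,\cdot)$, we have $\nabla_\theta g(X_k)=0$. The variable $\eta$ therefore enters (3.1) only through $\|\eta\|^2/(2t)$, and the solution is $(D_k,0)$. The line search in this direction is exactly that of the alternating method. Moreover, (3.4) holds because $\mathcal F(U_{k+1},w_{k+1})\le\mathcal F(U_{k+1},w_k)$. Hence Theorem 3.1 applies to $\{X_k\}_{k\ge1}$.

Let $(U_*,w_*)$ be a limit point. By continuity, $w_*=\sigma(a(U_*))$, so $w_*$ minimizes $\mathcal F(U_*,\cdot)$. By Theorem 3.1(b), the point $(U_*,a(U_*))$ is stationary. The $U$-component of this condition says that $U_*$ is stationary for $\mathcal F(\cdot,w_*)$.

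Finally, set $\beta'=\min\{\beta,\delta\alpha_0\}$. The first iteration decreases $\mathcal F$ by at least $\delta\alpha_0\|D_0\|^2$. Adding this to the bound in Theorem 3.1(a) gives

$$\sum_{k\ge0}\delta\alpha_k\|D_k\|^2\le\mathcal F(U_0,w_0)-\mathcal F^*.$$

Thus $N$ exists. If $N\ge1$, the left side is at least $N\bar\beta\epsilon^2$, and $\bar\beta\ge\beta'$. □
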